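# THE ADVANTAGE OF TIME-VARYING WEIGHTS IN SOCIAL LEARNING FROM AN EXPERT

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether varying the weights in time can make non-Bayesian social learning faster than every constant setting. Beliefs are averaged with the matrices $(1-\eta(t))I+\eta(t)A$, where $\eta$ is deterministic and $A$ is reversible with diagonal entries at least $1/2$. We consider a false state that only one agent, the expert, can detect. Let $p$ be her centrality, $H$ a mean hitting time of her node, $K$ the relative entropy of her false signal law with respect to the true one, and $J=\log(1/p)/(pK)$. As $p\to0$ with bounded likelihood ratios, the following holds up to factors $1+o(1)$, uniformly over networks. The least learning time (inverse exponential rate) over all schedules lies between $\max\{H,J\}$ and $(\sqrt H+\sqrt J)^2$, and alternating communication with silence achieves the latter bound. No constant $\eta$ has learning time below $eJ$. Hence time variation gains a factor of at least $e-o(1)$ whenever $H=o(J)$. The gain tends to exactly $e$ on complete networks with a fixed signal structure. It is at least of order $n/\log^2n$ on a ring of $n$ agents with sufficiently weak signals.

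**Keywords** Intermittent communication, learning rate, social learning, social networks, time-varying weights.

## 1 Introduction

A group that depends on a specialist must decide how often to consult her. If it never does, her knowledge stays private. If it does so all the time, her opinion is pulled back towards that of the group before her evidence has accumulated. One response is to choose a moderate, steady level of interaction. Another is to alternate between discussion and independent work. This paper compares the two.

In the model of Jadbabaie, et al. [1], an agent averages her Bayesian posterior with her neighbors' beliefs. Liu, Fang, Wang, and Wang [2] introduced a parameter $\eta(t)$ that scales all interactions at time $t$. They proved learning when $\eta(t)$ is bounded away from zero, and left the choice of $\eta(t)$ for later study. Subsequent work, for this and other aggregation rules, has shown that learning survives decaying weights [3, 4], irregular connectivity [5], and heterogeneous time-varying rules [6]. In these results, time variation is a disturbance to be tolerated.

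The closest work on speed concerns fixed weights. Bounds on the rate of linear averaging were given in [7, 8], including an upper bound by the centrality-weighted sum of the agents' relative entropies. Kayaalp, et al. [9] identified the rate of the diffusion version with a Lyapunov exponent and showed that a single self-confident agent with poor signals can slow the whole group. Mitra, et al. [10] used sparse communication, with a different rule, to save messages. Benefits of infrequent interaction have been seen in experiments [11] and in a model of persuasion [12]. To our knowledge, the rate of the rule in [2] has not been optimized over schedules, nor compared with that of the best constant $\eta$.

We do both for a false state that is detected by a single agent of small centrality, on reversible networks with self-weights at least $1/2$. The optimal rate over all deterministic schedules is determined within a factor $4+o(1)$. It is determined asymptotically exactly when either communication or observation is the dominant bottleneck. When observation dominates, every constant $\eta$ loses a factor of at least $e-o(1)$, and the loss can grow almost linearly with the number of agents.

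The main difficulty is to obtain sharp constants for arbitrary networks and schedules. We show that reversibility bounds the expert's belief by the excess of the average belief over its running minimum. This reduces the upper bounds on the rate to scalar inequalities. Several other tools are borrowed. Linearization at the truth follows [8, 9]. The linearized belief is the partition function of a pinning model [13], for which fractional moments [14] and second moments [15] are standard. Our choice of a critical moment follows the idea of Kesten [16] and of Derrida and Hilhorst [17].

Section 2 fixes the setting. Section 3 states and proves the main theorem. Section 4 treats complete networks and rings, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Social Networks

The agents form the set $V=\{1,2,\cdots,n\}$, $n\ge2$. Their weights form an irreducible stochastic matrix $A=[a_{ij}]$, whose stationary distribution $v$ gives their centralities. Agent 1 will be the expert. Write $p=v_1$, $U=V\setminus\{1\}$, and $\langle f,h\rangle=\sum_iv_if_ih_i$, with norm $\|\cdot\|$. For a matrix $P$, let $P_U$ be its restriction to $U\times U$ and $\rho(P_U)$ its spectral radius. Define

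$$H=\frac1{1-\rho(A_U)},\qquad \Gamma=\sum_{j\ge0}\big([A^j]_{11}-p\big)^2 .$$

Thus $H$ is the mean time that the walk with transition matrix $A$ needs to reach the expert from a quasi-stationary start.

### 2.2 States, Beliefs, and Signals

The state set $\Theta$ is finite and $\theta^*$ is the true state. Agent $i$ holds a belief $\mu_{i,t}$ on $\Theta$, with $\mu_{i,0}$ strictly positive. The signal vectors $(s_t^1,\cdots,s_t^n)$ take finitely many values and are i.i.d. in time. Agent $i$ has strictly positive likelihoods $\ell_i(\cdot|\theta)$, and $s_t^i$ has law $\ell_i(\cdot|\theta^*)$. Her forecast is $m_{i,t}=\sum_\theta\ell_i(\cdot|\theta)\mu_{i,t}(\theta)$. Expectation over the signals is denoted by $E^*$.

Fix a false state $\theta$ and put

$$L_t=\frac{\ell_1(s_t^1|\theta)}{\ell_1(s_t^1|\theta^*)},\qquad K=E^*[L\log L],\qquad J=\frac{\log(1/p)}{pK},$$

where $L$ is a copy of $L_t$. Note that $E^*L=1$ and $K=D(\ell_1(\cdot|\theta)\,\|\,\ell_1(\cdot|\theta^*))$. The arguments appear in the opposite order to those in the rate of an isolated Bayesian agent.

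### 2.3 Definition of the Learning Rate

**Definition 2.1** A *schedule* is a deterministic sequence $\eta(t)\in[0,1]$. Under the rule (1) below, its *rate* is

$$R(\eta)=\liminf_{t\to\infty}\,-\frac1t\log\max_i\mu_{i,t}(\theta),$$

and its *learning time* is $1/R(\eta)\in(0,\infty]$. The suprema of $R(\eta)$ over all schedules and over constant schedules are $R_{\rm var}$ and $R_{\rm fix}$.

Lemma 3.4 shows that $R(\eta)$ is almost surely constant.

## 3 Speed of Learning with Time-Varying Weights

### 3.1 Belief Updating Rule

As in [2], let $A(t)=[a_{ij}(t)]=(1-\eta(t))I+\eta(t)A$ and, for every $\theta'\in\Theta$,

$$\mu_{i,t+1}(\theta')=a_{ii}(t)\mu_{i,t}(\theta')\frac{\ell_i(s^i_{t+1}|\theta')}{m_{i,t}(s^i_{t+1})}+\sum_{j\ne i}a_{ij}(t)\mu_{j,t}(\theta').\tag{1}$$

An *on-off schedule* periodically repeats $m$ steps with $\eta=1$ followed by $T$ steps with $\eta=0$.

### 3.2 Assumptions and Main Results

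**Assumption 3.1** For all $i,j$, we have $v_ia_{ij}=v_ja_{ji}$ and $a_{ii}\ge1/2$.

Every connected undirected graph carries such weights. For example, each agent may keep weight $1/2$ and divide the rest equally among her neighbors.

**Assumption 3.2** Only agent 1 distinguishes $\theta$ from $\theta^*$: $K>0$, and $\ell_i(\cdot|\theta)=\ell_i(\cdot|\theta^*)$ for $i\in U$. Moreover, $L\le b$.

**Theorem 3.3** *For every $b>1$ and $\varepsilon\in(0,1)$ there is $p_0(b,\varepsilon)\in(0,1/2]$ with the following property. Suppose that Assumptions 3.1 and 3.2 hold and $p\le p_0$. Then:*

(a) *Every schedule satisfies $1/R(\eta)\ge(1-\varepsilon)\max\{H,J\}$.*

(b) *Some on-off schedule satisfies $1/R(\eta)\le(1+\varepsilon)(\sqrt H+\sqrt J)^2$.*

(c) *Every constant schedule satisfies $1/R(\eta)\ge(1-\varepsilon)\,eJ$.*

(d) *Every constant schedule satisfies $R(\eta)\le16bK\max\{p^2,\Gamma/H\}$.*

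*In particular,*

$$\frac{R_{\rm var}}{R_{\rm fix}}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{e}{(1+\sqrt{H/J})^2}.$$

Since $H/J=pHK/\log(1/p)$ and $K\le\log b$, the ratio $H/J$ is small on any given network once the signals are weak. It also tends to zero along any family of networks with $p\to0$ and $pH$ bounded.

We prepare the proof with two elementary facts and four lemmas. Write $a_t=a_{11}(t)$ and $\Phi(u,s)=A(u-1)\cdots A(s)$, with $\Phi(u,u)=I$. By Assumption 3.1, $I-A$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues $0$ and $\nu_2,\cdots,\nu_n\in(0,1]$. Hence there are $w_j\ge0$, with sum $1-p$, such that

$$g(u,s):=[\Phi(u,s)]_{11}-p=\sum_{j=2}^nw_j\prod_{t=s}^{u-1}(1-\eta(t)\nu_j).\tag{2}$$

So $g(u,s)$ lies in $[0,1-p]$ and is nondecreasing in $s$.

Next, put $c_\beta=E^*L^{1+\beta}-1$. Taylor's formula gives

$$c_\beta=\beta(1+\beta)E^*\!\int_1^L(L-z)z^{\beta-1}dz,\qquad K=E^*\!\int_1^L(L-z)z^{-1}dz .$$

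Since $z\le b$ in these integrals,

$$c_\beta\le\beta(1+\beta)b^\beta K\qquad(-1<\beta\le1).\tag{3}$$

In particular, $c_1\le2bK$.

**Lemma 3.4** *Let $x_0=\mathbf 1$, $x_{t+1}=A(t)x_t+a_t(L_{t+1}-1)x_{1,t}e_1$, and $Z_t=v^{\rm T}x_t$. Then almost surely*

$$R(\eta)=\liminf_{t\to\infty}\,-t^{-1}E^*\log Z_t .$$

*Proof* We first recall the forecast argument of [1, 2]. Let $Q_t=\sum_iv_i\log\mu_{i,t}(\theta^*)\le0$. Concavity of the logarithm and $v^{\rm T}A(t)=v^{\rm T}$ give

$$E^*Q_{t+1}-E^*Q_t\ge\tfrac12\sum_iv_iE^*D\big(\ell_i(\cdot|\theta^*)\,\|\,m_{i,t}\big).$$

The right side is therefore summable, so $m_{i,t}\to\ell_i(\cdot|\theta^*)$ almost surely.

The nonnegative matrices that propagate $\mu_t(\theta)$ and $x_t$ differ only by the factors $\ell_i(s^i_{t+1}|\theta^*)/m_{i,t}(s^i_{t+1})\to1$ on their diagonals. Thus $\log\max_i\mu_{i,t}(\theta)=\log Z_t+o(t)$.

Finally, $Z_t$ is affine in each $L_s$ with nonnegative coefficients. Changing one $L_s$ changes $\log Z_t$ by at most $\log(\max L/\min L)$. The bounded differences inequality [18] and the Borel–Cantelli lemma give $\log Z_t-E^*\log Z_t=o(t)$ almost surely. ∎

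To bound the rate from above, we construct a smaller process by occasionally deleting belief at the expert. Fix $\delta\in(0,1]$ and $B\in(1,\infty]$. Start with $z_0=\mathbf1$ and define

$$M_t=v^{\rm T}z_t,\qquad \zeta_t=\min_{s\le t}M_s,\qquad y_t=z_{1,t}/\zeta_t,\qquad Y_t=M_t/\zeta_t,$$

$$\Delta_{t+1}=a_ty_t(L_{t+1}-1),\qquad z_{t+1}=A(t)z_t+\zeta_t(\Delta_{t+1}-k_{t+1})e_1 .$$

Here $k_{t+1}$ is the least nonnegative number for which $z_{1,t+1}\le B\zeta_t$ and $M_{t+1}\le(1+\delta)\zeta_t$. With $r_{t+1}=1-\zeta_{t+1}/\zeta_t$, we have

$$Y_{t+1}=Y_t+p(\Delta_{t+1}-k_{t+1})+r_{t+1}.\tag{4}$$

For a bounded sequence $X_t$, write $\operatorname{av}(X)=\lim N^{-1}\sum_{t=1}^NE^*X_t$. In each argument the limit is taken along one subsequence on which the finitely many averages involved converge.

**Lemma 3.5** *For every schedule the following statements hold.*

(i) *$0<z_t\le x_t$, $1\le Y_t\le1+\delta$, $y_t\le B$, and $py_t\le Y_t-1+p$.*

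(ii) *$0\le r_t\le p$. If $k_t>0$, then $r_t=0$, and either $y_t=B$ or $Y_t=1+\delta$.*

(iii) *Fix $u$, and for $t\le u$ let $W_t=1+\delta+([\Phi(u,t)z_t]_1-M_t)/\zeta_t$. Then $W_0=1+\delta$, $W_t\ge[\Phi(u,t)]_{11}y_t$, and*

$$W_{t+1}\le W_t+g(u,t+1)(\Delta_{t+1}-k_{t+1})\qquad(t<u).$$

(iv) *$E^*y_t\le1+\delta$, and $(1-p)R(\eta)\le\operatorname{av}(r)=p\operatorname{av}(k)$.*

*Proof* We have $Y_{t+1}=\max\{1,M_{t+1}/\zeta_t\}\in[1,1+\delta]$. Positivity is preserved if $k_{t+1}=0$ or if the first constraint is tight. If the second is tight, then $k_{t+1}\le\Delta_{t+1}$, so $z_{t+1}\ge A(t)z_t>0$. Induction also gives $z_t\le x_t$.

Put $N_t=[\Phi(u,t)z_t]_1-M_t$. Then $N_0=0$ and

$$N_{t+1}-N_t=g(u,t+1)\,\zeta_t(\Delta_{t+1}-k_{t+1})=g(u,t+1)(M_{t+1}-M_t)/p .$$

Let $\omega_0=g(u,1)$ and $\omega_s=g(u,s+1)-g(u,s)$ for $s\ge1$. By (2), these numbers are nonnegative with sum at most $1-p$. Summation by parts yields the key inequality

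$$pN_t=\sum_{s<t}\omega_s(M_t-M_s)\le(1-p)(M_t-\zeta_t).\tag{5}$$

For $u=t$, this reads $py_t\le Y_t-1+p$.

Suppose that $r_{t+1}>0$. Then $Y_{t+1}=1$, so $y_{t+1}\le1$ and neither constraint is tight. Thus $k_{t+1}=0$, and $1-r_{t+1}=Y_t+p\Delta_{t+1}\ge Y_t-py_t\ge1-p$. If instead $r_{t+1}=0$, then $\zeta_{t+1}=\zeta_t$, and the constraints say $y_{t+1}\le B$ and $Y_{t+1}\le1+\delta$. This proves (i) and (ii).

When $r_{t+1}>0$, inequality (5) gives $N_{t+1}\le0$. Hence $N_{t+1}/\zeta_{t+1}\le N_{t+1}/\zeta_t$ in all cases, which is the recursion in (iii). The lower bound on $W_t$ follows from $Y_t\le1+\delta$ and $z_t>0$.

Since $\Delta_{t+1}$ has conditional mean zero, $E^*y_u\le E^*W_u\le1+\delta$. Averaging (4) gives $\operatorname{av}(r)=p\operatorname{av}(k)$. Finally,

$$-\log Z_t\le-\log\zeta_t=-\sum_{s\le t}\log(1-r_s)\le\frac1{1-p}\sum_{s\le t}r_s ,$$

and Lemma 3.4 applies. ∎

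For lower bounds on the rate, let $S_t$ be a Markov chain, independent of the signals, with initial law $v$ and transition matrices $A(0),A(1),\cdots$. Denote its probability and expectation by $\mathbb P$ and $\mathbb E$. Expanding the matrix product and using reversibility gives

$$Z_t=\mathbb E\prod_{s=1}^tL_s^{\mathbf 1\{S_{s-1}=S_s=1\}}.\tag{6}$$

**Lemma 3.6** *For $\varepsilon\in(0,1)$ there is $\gamma_0(b,\varepsilon)>0$ with the following property. Let $d,T$ be positive integers, $0<\gamma\le\gamma_0$, and $TK\ge(1+\varepsilon)\log(1/\gamma)$. Let $0=\tau_0<\tau_1<\cdots$ be random integers, defined jointly with $S$ and independently of the signals, such that:*

(i) *the increments are independent, and $\mathbb P(\tau_i-\tau_{i-1}>j)\le2e^{-\gamma j}$ for all $j\ge0$;*

(ii) *$(\tau_i-\tau_{i-1})d\ge T$, and $S_t=1$ for $\tau_id-T\le t\le\tau_id$, for all $i\ge1$.*

*Then $R(\eta)\ge(1-\varepsilon)\gamma/d$.*

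*Proof* Choose $\alpha\in(0,\varepsilon/2]$ with $(1+\varepsilon)(1-\alpha)b^{-\alpha}>1$. Put $q=1-\alpha$ and $\lambda=(1-2\alpha)\gamma$. By (3) with $\beta=-\alpha$, for small enough $\gamma_0\le1$,

$$(E^*L^q)^T\le\exp\{-\alpha(1-\alpha)b^{-\alpha}KT\}\le\alpha\gamma^\alpha/10 .$$

Let $f_i$ be the law of the $i$-th increment. Integrating its tail gives $\sum_jf_i(j)e^{q\gamma j}\le1+2eq/\alpha\le6/\alpha$. By Hölder's inequality,

$$\sum_{j\ge1}\big(f_i(j)e^{\lambda j}\big)^q\le\Big(\sum_{j\ge1}f_i(j)e^{q\gamma j}\Big)^q\Big(\sum_{j\ge1}e^{-q\gamma j}\Big)^\alpha\le\frac6\alpha\Big(\frac2\gamma\Big)^\alpha\le\frac9{\alpha\gamma^\alpha}.$$

Split (6) at time $Nd$ according to the set $\mathcal I=\{t_1<\cdots<t_l\}$ of those $\tau_i$, $i\ge1$, that are at most $N$. With $t_0=0$,

$$\mathbb P(\mathcal I)\le2e^{-\gamma(N-t_l)}\prod_{i=1}^lf_i(t_i-t_{i-1}).$$

By (ii), the term indexed by $\mathcal I$ is a product of $lT$ specified, distinct variables $L_s$ and an independent factor of mean $\mathbb P(\mathcal I)$. By Jensen's inequality, its $q$-th moment is at most $(E^*L^q)^{lT}\mathbb P(\mathcal I)^q$. Subadditivity of $z\mapsto z^q$ now gives

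$$e^{q\lambda N}E^*Z_{Nd}^q\le2\sum_{l\ge0}(9/10)^l=20 .$$

Hence $E^*\log Z_{Nd}\le-\lambda N+q^{-1}\log20$. As $Z_t$ is a martingale, $E^*\log Z_t$ is nonincreasing, and Lemma 3.4 completes the proof. ∎

**Lemma 3.7** *For $m\ge1$ and $P=A^m$, we have $1/(1-\rho(P_U))\le1/p+H/m$.*

*Proof* Recall that $1-\rho(P_U)$ is the minimum of $\langle h,(I-P)h\rangle$ over $\|h\|=1$ with $h_1=0$, and likewise for $A$. Fix such an $h$ and put $f=h-p^{-1}\langle h,\mathbf1\rangle e_1$. Then

$$\langle f,\mathbf1\rangle=0,\qquad\langle f,h\rangle=1,\qquad\|f\|^2=1+\langle h,\mathbf1\rangle^2/p\le1/p .$$

Take inverses on the orthogonal complement of $\mathbf1$, and let $\phi=(I-A)^{-1}f$. The vector $\phi-\phi_1\mathbf1$ vanishes at node 1, so

$$\langle f,\phi\rangle=\langle h,\phi-\phi_1\mathbf1\rangle\le\sqrt{H\langle\phi,(I-A)\phi\rangle}=\sqrt{H\langle f,\phi\rangle}.$$

Thus $\langle f,\phi\rangle\le H$. Since $(1-(1-\nu)^m)^{-1}\le1+1/(m\nu)$ on $(0,1]$, we obtain $\langle f,(I-P)^{-1}f\rangle\le1/p+H/m$. The Cauchy–Schwarz inequality gives

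$$1=\langle f,h\rangle^2\le(1/p+H/m)\langle h,(I-P)h\rangle .\qquad∎$$

**Proof of Theorem 3.3** Write $\Lambda=\log(1/p)$. All terms $o(1)$ refer to $p\to0$ and depend only on $p$ and $b$.

*Statement* (a). Let $h\ge0$ be a Perron vector of $A_U$ with $\max_ih_i=1$. By induction, $x_{i,t}\ge h_i\prod_{s<t}(1-\eta(s)/H)$ for $i\in U$. Therefore

$$R(\eta)\le-\log\Big(1-\frac{\sup_t\eta(t)}H\Big).\tag{7}$$

Testing the variational formula on the indicator of $U$ gives $1/H\le p(1-a_{11})/(1-p)\le p$. So $1/R(\eta)\ge H-1\ge(1-p)H$.

For the bound involving $J$, use Lemma 3.5 with $B=\infty$. Put

$$D_t=Y_t-1+p\in[p,p+\delta],\qquad F(D)=D\log\frac D{p+\delta}-D .$$

By (4), $D_{t+1}$ arises from $D_t$ in three moves.

First, $p\Delta_{t+1}$ is added. This multiplies $D_t$ by $1-\kappa+\kappa L_{t+1}$, where $\kappa=pa_ty_t/D_t\in[0,1]$ by Lemma 3.5(i). Convexity of $z\log z$ shows that the conditional mean of $F$ increases by at most $D_t\kappa K\le pKy_t$.

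Second, a value above $p+\delta$ is replaced by $p+\delta$. This is the minimum point of $F$, so $F$ does not increase.

Third, if $r_{t+1}>0$, the value $p-r_{t+1}$ is replaced by $p$. By convexity, $F$ decreases by at least $-F'(p)r_{t+1}=r_{t+1}\log(1+\delta/p)$.

Since $F(D_t)$ is bounded, averaging and Lemma 3.5(iv) give

$$R(\eta)\le\frac{(1+\delta)pK}{(1-p)\log(1+\delta/p)} .$$

With $\delta=1/\Lambda$, the right side is $(1+o(1))/J$.

*Statement* (b). Fix $\varepsilon'\in(0,1)$ with $(1+2\varepsilon')/(1-\varepsilon')\le1+\varepsilon$. Set

$$\chi=\sqrt{H/J},\qquad\gamma=\frac p{1+\chi},\qquad m=\lceil pJ\chi\rceil,\qquad T=\Big\lceil\frac{1+\varepsilon'}K\log\frac1\gamma\Big\rceil,\qquad d=m+T .$$

Use the on-off schedule with these $m$ and $T$. The chain $(S_{jd})_{j\ge0}$ has transition matrix $P=A^m$. Let $\tau_1<\tau_2<\cdots$ be its visits to node 1 at times $j\ge1$. The walk is frozen during silence, so condition (ii) of Lemma 3.6 holds. The increments are independent by the Markov property.

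Lemma 3.7 gives $\rho:=\rho(P_U)\le1-\gamma$, and the spectrum of $P_U$ lies in $[0,\rho]$. Taking inner products on $U$, for $j\ge1$ and $i\ge2$ we have

$$\mathbb P(\tau_1>j)=\langle\mathbf1,P_U^{j-1}\mathbf1\rangle\le\rho^{j-1},$$

$$\mathbb P(\tau_i-\tau_{i-1}>j)=p^{-1}\langle\mathbf1,(I-P_U)P_U^{j-1}\mathbf1\rangle\le\rho^{j-1}.$$

The second identity uses reversibility, and its value at $j=1$ is a probability. As $\gamma\le1/2$, we have $\rho^{j-1}\le2e^{-\gamma j}$, which is condition (i). For small $p$, Lemma 3.6 yields $R(\eta)\ge(1-\varepsilon')\gamma/d$.

Now $\log(1/\gamma)\le\Lambda+\chi$ and $pJ=\Lambda/K\ge\Lambda/\log b$. Thus, for small $p$,

$$d\le pJ\big[(1+\varepsilon')(1+\chi/\Lambda)+\chi\big]+2\le(1+2\varepsilon')pJ(1+\chi).$$

It follows that $1/R(\eta)\le(1+\varepsilon)J(1+\chi)^2$, as claimed.

*Statement* (c). By (7) we may assume that the constant $\eta$ is positive. Then $g(u,s)=g_{u-s}$, and $G_\beta=\sum_{j\ge0}g_j^{1+\beta}$ is finite, positive, and continuous for $\beta\in[0,1]$. We first derive two inequalities valid for all $B$ and $\delta$.

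Fix $\beta\in(0,1]$ and $t<u$. Abbreviate $g=g_{u-t-1}$ and $\xi=ga_ty_t$. By Lemma 3.5(iii),

$$W_t\ge[\Phi(u,t+1)]_{11}a_ty_t\ge\xi .$$

For fixed $\xi$, the function $w\mapsto E^*(w+\xi(L-1))^{1+\beta}-w^{1+\beta}$ is nonincreasing on $[\xi,\infty)$, because $z^\beta$ is concave. Its value at $w=\xi$ is $c_\beta\xi^{1+\beta}$. So, given the past, $\widehat W=W_t+g\Delta_{t+1}$ has $(1+\beta)$-th moment at most $W_t^{1+\beta}+c_\beta(gy_t)^{1+\beta}$.

Also $\widehat W-gk_{t+1}\ge W_{t+1}\ge gy_{t+1}$. Convexity therefore gives

$$W_{t+1}^{1+\beta}\le\widehat W^{1+\beta}-g^{1+\beta}y_{t+1}^\beta k_{t+1}.$$

Summing over $t<u$ and using $y_u\le W_u$, we obtain

$$E^*y_u^{1+\beta}\le(1+\delta)^2+\sum_{t<u}g_{u-t-1}^{1+\beta}\,E^*\big[c_\beta y_t^{1+\beta}-y_{t+1}^\beta k_{t+1}\big].$$

The variables are bounded and the coefficients are summable. Averaging over $u$ gives the first inequality:

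$$(1-c_\beta G_\beta)\operatorname{av}(y^{1+\beta})+G_\beta\operatorname{av}(y^\beta k)\le(1+\delta)^2.\tag{8}$$

Next, (4) and Lemma 3.5(ii) imply

$$(Y_{t+1}-1)^2\le(Y_t-1+p\Delta_{t+1})^2-2pk_{t+1}(Y_{t+1}-1).$$

Taking expectations and averaging gives the second:

$$2\operatorname{av}\big((Y-1)k\big)\le c_1p\operatorname{av}(y^2).\tag{9}$$

Now choose $\delta=1/\Lambda$ and $B=1/(p\Lambda^3)$. Split $k_t=k'_t+k''_t$, where $k'_t=k_t\mathbf1\{y_t=B\}$. If $k''_t>0$, then $Y_t-1=\delta$. Since $\operatorname{av}(y^2)\le B\operatorname{av}(y)\le2B$, inequality (9) gives

$$\operatorname{av}(k'')\le c_1pB/\delta\le2bK/\Lambda^2 .$$

To bound $\operatorname{av}(k')$ we distinguish three cases.

*Case 1: $c_1G_1\ge1$.* Since $c_0=0$, there is $\beta\in(0,1]$ with $c_\beta G_\beta=1$. By (8), (3), and $1+\beta\le e^\beta$,

$$\operatorname{av}(k')\le(1+\delta)^2c_\beta B^{-\beta}\le(1+\delta)^2K\beta\Big(\frac B{eb}\Big)^{-\beta}\le\frac{(1+\delta)^2K}{e\log(B/(eb))}.$$

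The last step uses $\max_{\beta>0}\beta e^{-\beta s}=1/(es)$.

*Case 2: $1/2<c_1G_1<1$.* With $\beta=1$, inequality (8) gives $\operatorname{av}(k')\le4/(BG_1)\le8c_1/B$.

*Case 3: $c_1G_1\le1/2$.* Here (8) gives $\operatorname{av}(y^2)\le8$. If $k'_t>0$, then $Y_t-1\ge p(B-1)$ by Lemma 3.5(i). Thus (9) gives $\operatorname{av}(k')\le4c_1/(B-1)$.

In every case $\operatorname{av}(k)\le(1+o(1))K/(e\Lambda)$. Lemma 3.5(iv) yields $R(\eta)\le(1+o(1))/(eJ)$.

*Statement* (d). Again let $\eta>0$. Suppose first that $c_1G_1\le1/2$, and take $B=\infty$, $\delta=1$. Then (8) gives $\operatorname{av}(y^2)\le8$, and (9) gives $\operatorname{av}(k)\le4c_1p$. Hence $R(\eta)\le4c_1p^2/(1-p)\le16bKp^2$.

Suppose instead that $c_1G_1>1/2$. By (2),

$$G_1=\sum_{j,l=2}^n\frac{w_jw_l}{\eta(\nu_j+\nu_l-\eta\nu_j\nu_l)}\le\frac\Gamma\eta ,\tag{10}$$

with equality at $\eta=1$. Thus $\eta<2c_1\Gamma$, and (7) gives $R(\eta)\le2\eta/H\le8bK\Gamma/H$. ∎

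**Remark 3.8** Complete silence is not essential. Replace the zeros of an on-off schedule by $\sigma>0$. The sequence $E^*\log\max_ix_{i,Nd}$ is subadditive in $N$, so the rate equals $\sup_N\{-(Nd)^{-1}E^*\log\max_ix_{i,Nd}\}$. This is a supremum of continuous functions of $\sigma$, hence lower semicontinuous. Statement (b), with $2\varepsilon$ in place of $\varepsilon$, therefore holds for a periodic schedule bounded away from zero, as required in [2].

**Remark 3.9** Suppose that Assumption 3.2 holds for every false state, with the same expert, and let $K$ be the least of the relative entropies. Then Theorem 3.3 holds for the total error $\max_i(1-\mu_{i,t}(\theta^*))$. Statements (a), (c), and (d) follow from the minimizing state. The schedule in (b) satisfies Lemma 3.6 for all false states at once.

**Remark 3.10** The factor $e$ has a simple interpretation, which is not used in the proofs. A share of false belief must stay with the expert for about $T=\log(1/p)/K$ steps before it is effectively eliminated. Under constant weights its stay is roughly exponential, with some rate $\sigma$. Elimination then proceeds at rate about $p\sigma e^{-\sigma T}\le p/(eT)$. An on-off schedule makes the stay deterministic and achieves $p/T$.

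## 4 Examples

### 4.1 Complete Networks

The constant $e$ in Theorem 3.3(c) cannot be increased.

**Proposition 4.1** *Let $A=\frac12I+\frac1{2n}\mathbf1\mathbf1^{\rm T}$, let Assumption 3.2 hold, and keep the expert's signal structure fixed. As $n\to\infty$,*

$$R_{\rm var}\sim\frac K{n\log n},\qquad R_{\rm fix}\sim\frac K{e\,n\log n}.$$

*Proof* Here $p=1/n$ and $H=2n=o(J)$. Theorem 3.3 gives the first relation and the upper bound in the second.

For the lower bound, fix $\varepsilon\in(0,1)$, and take $T=\lceil(1+2\varepsilon)K^{-1}\log n\rceil$ and $\eta=2/T$. At each step the walk redraws its position uniformly with probability $1/T$, and otherwise stays put. Let $\tau_i$ be the completion times of the following pattern: a redraw landing at node 1, followed by $T$ steps without a redraw.

At a given position this pattern has probability $\gamma=(nT)^{-1}(1-1/T)^T$. It cannot overlap itself, so the increments of $\tau_i$ are i.i.d. and exceed $T$. For $j>T$,

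$$\mathbb P(\tau_1=j)=\gamma\,\mathbb P(\tau_1>j-T-1)\ge\gamma\,\mathbb P(\tau_1\ge j).$$

Since $\gamma T\le1/n$, it follows that $\mathbb P(\tau_1>j)\le(1-\gamma)^{j-T}\le2e^{-\gamma j}$ for all $j\ge0$. Moreover, $\log(1/\gamma)\sim\log n$. For large $n$, Lemma 3.6 with $d=1$ gives $R(\eta)\ge(1-\varepsilon)\gamma$, where $\gamma\sim1/(enT)$. Let $\varepsilon\to0$. ∎

### 4.2 Rings

On a slowly mixing network the gain can be much larger.

**Proposition 4.2** *On the ring of $n$ agents, let $a_{ii}=1/2$ and $a_{i,i\pm1}=1/4$. Let Assumption 3.2 hold with $K\le(\log n)/n$. There is an absolute constant $c>0$ such that, for all $n\ge n_0(b)$,*

$$\frac{R_{\rm var}}{R_{\rm fix}}\ge\frac{c\,n}{b\log^2n}.$$

*Proof* We have $p=1/n$ and $1/H=\sin^2(\pi/(2n))$. Hence $4n^2/\pi^2\le H\le n^2\le J$, and Theorem 3.3(b) gives $R_{\rm var}\ge K/(5n\log n)$ for large $n$.

The nonzero eigenvalues of $I-A$ are $\sin^2(\pi j/n)\ge4\min\{j,n-j\}^2/n^2$ for $1\le j<n$. Each may be given weight $1/n$ in (2). Using (10) at $\eta=1$ and $\nu+\nu'-\nu\nu'\ge\max\{\nu,\nu'\}$, we obtain

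$$\Gamma\le\sum_{1\le j,l\le n/2}\max\{j,l\}^{-2}\le2(1+\log n).$$

Theorem 3.3(d) now gives $R_{\rm fix}\le8\pi^2bK(1+\log n)/n^2$. ∎

## 5 Conclusions

For a single expert of small centrality, on a reversible network with self-weights at least $1/2$, time-varying weights can be an advantage. With bounded likelihood ratios, a periodic on-off schedule is within a factor $4+o(1)$ of the best deterministic schedule. It is asymptotically optimal when $H/J$ tends to zero or to infinity. When $H=o(J)$, it beats every constant setting by a factor of at least $e-o(1)$. This constant is sharp on complete networks, while on rings with weak signals the gain is unbounded. We have not determined the exact optimum when $H$ and $J$ are comparable. Several experts for the same state, nonreversible networks, and schedules that react to current beliefs also remain to be studied.
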